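# Sharp Collapse Threshold for Small-Step Adaptive Metropolis Using a Kalman Filter with Forgetting on High-Dimensional Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The proposal covariance of a Metropolis algorithm can be learned with a noise adaptive Kalman filter. The convergence proof of Mbalawata et al. for this method excludes forgetting and imposes bounds on the covariance. We remove both safeguards from the version with a constant scalar gain $K$, forgetting factor $\rho$ and proposal scale $\lambda$. The number of iterations tends to infinity first and the dimension $d$ second, with $\lambda d\to0$, $2K/\lambda\to\kappa\ge0$ and $d(1-\rho)/\lambda\to\beta>0$.

For every Gaussian target and every initial state, we find the long-run spectral distribution of the adapted covariance. If $\kappa+2\beta\le1$, it is a Marchenko–Pastur law without an atom. Otherwise only the fraction $(1-\kappa)^+/(2\beta)$ of the eigenvalues survives, and we compute the mean exponential decay rates of the others. We also show that, among log-concave targets that are well conditioned after a linear transformation, Gaussian targets lose proposal volume fastest.

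## 1. Introduction

A random walk Metropolis algorithm works well only when its proposal covariance fits the target. Adaptive Markov chain Monte Carlo (MCMC) methods estimate this covariance from the chain itself [1, 2, 3].

Mbalawata, Särkkä, Vihola and Haario [4] treated the estimation as a filtering problem. Their variational Bayesian adaptive Metropolis (VBAM) algorithm feeds the samples to the noise adaptive Kalman filter of [5, 6]. A filter has two freedoms that an empirical covariance lacks. Process noise lets its mean follow the chain, and forgetting lets it discard old samples. The strong law in [4] requires that there is no forgetting and that the eigenvalues are kept between fixed bounds. It therefore does not tell what the filter learns, or how its parameters may be chosen.

The difficulty is feedback. If the estimated variance in some direction is too small, the chain moves little in that direction, and the filter may reduce the estimate further.

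In this article, we solve this feedback problem for Gaussian targets in high dimension, for small steps and a scalar filter gain. The number of directions that remain in use is

$$
\min\left\{d,\ \frac{(\lambda-2K)^+}{2(1-\rho)}\right\}+o(d).\tag{1}
$$

We also obtain the distribution of the surviving eigenvalues and the decay rates of the others. The initial state and the condition number of the target are arbitrary.

The proof compares two balances. The filter removes a known amount of entropy in each iteration, which gives a lower bound for the trace of the adapted covariance. The balance of the squared filter residual gives an upper bound. For Gaussian targets the two bounds meet, and this forces the residual to behave like a Gaussian vector.

Section 2 reviews earlier work, and Section 3 defines the algorithm. Section 4 states and proves the theorems. Section 5 gives examples, and Section 6 discusses the limitations.

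## 2. Adaptive Markov Chain Monte Carlo Methods

The adaptive Metropolis (AM) algorithm of Haario et al. [2] uses the empirical covariance of the whole history. Its predecessor [1] uses a finite window and is in general biased. The convergence theory surveyed by Laitinen and Vihola [7] concerns adaptation that dies out. For constant-step stochastic approximation with Markovian noise, Allmeier and Gast [8] expand the bias in fixed dimension.

The closest earlier work is that of Vihola [9], who asked whether AM can collapse without a covariance lower bound. For decreasing weights, he proved growth of the covariance on a flat target and stability for a class of one-dimensional targets. His proofs use a recursion for the residual divided by the current proposal scale. We use a multivariate form of that recursion.

High-dimensional limits of the non-adaptive algorithm were obtained by Roberts et al. [10] in stationarity, and by Jourdain et al. [11] in the transient phase. Limits with an adapted scale, or a fixed number of adapted parameters, appear in [12, 13]. Hird et al. [14] bound the cost of learning a preconditioner in a separate pilot run. In our setting all entries of the covariance adapt at every step, forever. To our knowledge, neither the threshold (1) nor the long-run spectrum has been determined before.

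Several of our tools are classical. The relation between entropy production and Fisher information is de Bruijn's identity [15]. Using an entropy budget to identify a conditional distribution is the idea of Guo, Papanicolaou and Varadhan [16]. We recognize Gaussian behaviour through Stein's identity [17], and compute decay rates through volumes, as for products of random matrices [18].

## 3. Adaptive Metropolis Algorithm with a Forgetting Filter

### 3.1. Noise Adaptive Kalman Filter

Consider the filter of [4] with the random walk state space model, forgetting factor $\rho_0$, covariance dynamics matrix $\sqrt{\rho_0}\,I$ and stationary degrees of freedom. At a fixed point of its inner iteration,

$$
\begin{aligned}
K_k&=P_k^-(P_k^-+\Sigma_k)^{-1},\qquad P_k=(I-K_k)P_k^-,\\
m_k&=m_{k-1}+K_k(\theta_k-m_{k-1}),\\
\Sigma_k&=\rho_0\Sigma_{k-1}+(1-\rho_0)\big[P_k+(\theta_k-m_k)(\theta_k-m_k)^T\big].
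\end{aligned}
$$

We tie the predicted state covariance to the noise covariance by setting $P_k^-=\frac K{1-K}\Sigma_k$, where $K\in(0,1)$. Then $K_k=KI$, and the filter commutes with affine changes of coordinates. Dividing $\Sigma_k$ by $1-K$ and putting $\rho=\rho_0/(1-(1-\rho_0)K)$ gives the update (2) below.

### 3.2. The Adaptive Metropolis Algorithm

**Algorithm 1.** Choose $\theta_0,m_0\in\mathbb R^d$ and $\Sigma_0>0$. For $k=1,2,\ldots$:

- Draw $\theta_*\sim N(\theta_{k-1},\lambda\Sigma_{k-1})$.
- Set $\theta_k=\theta_*$ with probability $1\wedge\pi(\theta_*)/\pi(\theta_{k-1})$. Otherwise set $\theta_k=\theta_{k-1}$.
- With $e_k=\theta_k-m_{k-1}$ and $g=1-\rho\in(0,1)$, set

$$
m_k=m_{k-1}+Ke_k,\qquad \Sigma_k=\rho\Sigma_{k-1}+g\,e_ke_k^T.\tag{2}
$$

The choice $K=g$ is the AM recursion of [3] with a constant step. We consider one target and one set of parameters for each $d$, under two restrictions.

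1. As $d\to\infty$,
$$
\ell^2:=\lambda d\to0,\qquad 2K/\lambda\to\kappa\in[0,\infty),\qquad gd/\lambda\to\beta\in(0,\infty).
$$
The first convergence may be arbitrarily slow.

2. The target is $\pi\propto e^{-U}$, with $U\in C^2$ and $a\Sigma_\pi^{-1}\le\nabla^2U\le\Sigma_\pi^{-1}$. Here $\Sigma_\pi>0$ is arbitrary, and $a\in(0,1]$ does not depend on $d$. The case $a=1$ is a Gaussian target with covariance $\Sigma_\pi$.

## 4. Proof of the Phase Transition

Throughout, $o(1)$ denotes a quantity $r_{d,n}$ with
$$
\lim_{d\to\infty}\limsup_{n\to\infty}|r_{d,n}|=0.
$$
Bounds on averages, tightness and convergence in probability refer to the same order of limits, unless $d$ is said to be fixed.

Let $\sigma_1(k)\ge\dots\ge\sigma_d(k)$ be the eigenvalues of $\Sigma_\pi^{-1}\Sigma_k$. Put
$$
\mu_k=\frac1d\sum_{i=1}^d\delta_{\sigma_i(k)},\qquad
\Lambda_n(x)=\frac1{ngd}\,\mathrm E\sum_{i\le xd}\log\sigma_i(n).
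$$
To describe the limits, define
$$
p(z)=\kappa z+\beta z^2,\qquad S(z)=z-p(z),\qquad
x_*=\min\Big\{1,\frac{(1-\kappa)^+}{2\beta}\Big\},\qquad s_*=S(x_*).
$$
Thus $x_*$ maximizes $S$ on $[0,1]$. Let $\Phi(x)=x$ for $x\le x_*$. For $x>x_*$, let $\Phi(x)$ be the positive solution of $p(\Phi)=x-s_*$, which is smaller than $x$. Finally, let
$$
\mu_*(\mathrm d\sigma)=(1-x_*)\,\delta_0(\mathrm d\sigma)
+\frac{\sqrt{\big(4\beta s_*-(\sigma-1+\kappa)^2\big)^+}}{2\pi\beta\sigma}\,\mathrm d\sigma .
$$
For $\kappa<1$ this is a scaled Marchenko–Pastur law [19]. For $\kappa\ge1$ it is $\delta_0$.

**Theorem 1.** *Suppose that Restriction 1 holds and that the targets are Gaussian. For any initial states, the following hold.*

*(i) With $\mathrm{dist}$ the bounded Lipschitz metric,*
$$
\frac1n\sum_{k=1}^n\mathrm E\,\mathrm{dist}(\mu_k,\mu_*)=o(1).
$$

*(ii) For every $x\in(0,1]$, we have $\Lambda_n(x)=\Phi(x)-x+o(1)$.*

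*(iii) Suppose that $\kappa+2\beta\le1$, and let $u_k=\Sigma_k^{-1/2}(\theta_k-m_k)$. Let $B_k=B(m_k,\Sigma_k)$ and $b_k=b(m_k,\Sigma_k)$ be measurable matrix and vector functions with $\|B\|\le1$ and $|b|\le\sqrt d$. Then, for every $\epsilon>0$,*
$$
\frac1n\sum_{k=1}^n\mathrm P\big(|u_k^TB_ku_k-\operatorname{tr}B_k|+|b_k\cdot u_k|>\epsilon d\big)=o(1).
$$

The lower bound in (ii) does not need a Gaussian target.

**Theorem 2.** *Under Restrictions 1 and 2, for any initial states and every $x\in(0,1]$,*
$$
\Lambda_n(x)\ge\Phi(x)-x-o(1).
$$
*Moreover, $\Lambda_n(1)\le\min\{0,z_1-1\}+o(1)$, where $z_1>0$ solves $p(z_1)=1$. In particular, $\Lambda_n(1)$ tends to zero if $\kappa+2\beta\le1$, and is asymptotically bounded above by a negative constant if $\kappa+\beta>1$.*

Before proving the theorems, we introduce suitable coordinates and seven lemmas.

### 4.1. Coordinates and Moment Bounds

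By affine invariance, take $\Sigma_\pi=I$ and $\min U=U(0)=0$. We suppress the iteration index. Let $\Sigma=LL^T$ be the Cholesky factorization, and put
$$
u=L^{-1}(\theta-m),\qquad y=L^T\nabla U(\theta),\qquad v=\sqrt\lambda\,y,\qquad M=L^TL,
$$
$$
Q_i=\sum_{l\le i}u_l^2,\qquad q_i=Q_i/d,\qquad q=q_d,\qquad s=\operatorname{tr}\Sigma/d.
$$
For a set $J$ of coordinates, $\Pi_J$ is the corresponding coordinate projection.

The proposal is $\theta+L\zeta$ with $\zeta\sim N(0,\lambda I)$. It is accepted with probability $\alpha(\Delta)$, where $\alpha(t)=1\wedge e^{-t}$ and
$$
\Delta=U(\theta+L\zeta)-U(\theta)=y\cdot\zeta+W,\qquad 0\le W\le\tfrac12\zeta^TM\zeta .
$$
A superscript $+$ marks a value after the Metropolis step but before the filter update. A prime marks a value after both. Thus $u^+$ is $u$ or $u+\zeta$, and the innovation in (2) is $e=Lu^+$.

Let $D_i$ be the $i$th leading principal minor of $\Sigma$. The rank-one update formulas, applied to the leading blocks of (2), give
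$$
Q_i'=\frac{(1-K)^2Q_i^+}{\rho+gQ_i^+},\qquad
\frac{D_i'}{D_i}=\rho^{i-1}(\rho+gQ_i^+).\tag{3}
$$
In particular, $|u|^2\le1/g$ after the first iteration. We renumber the iterations so that this holds from $k=0$. Below, the initial state may be random, provided that $|\theta|^2$, $|m|^2$, $\operatorname{tr}\Sigma$ and $\log\det\Sigma$ are integrable.

We write $\mathrm E_0$ for expectation over one iteration given the past, and
$$
\langle f\rangle=\frac1n\sum_{k=0}^{n-1}\mathrm Ef_k .
$$
This is the expectation at a uniformly chosen iteration,and convergence in probability refers to that distribution. Constants $C,c>0$ do not depend on $d$ or $n$. Constants in $O_d(\cdot)$ may depend on $d$ and on the initial law. We always take $d$ large.

If $V\ge0$ is integrable, then $\langle V'-V\rangle\ge-O_d(1/n)$. We omit such terms, since they vanish for fixed $d$ as $n\to\infty$.

Since $t\alpha(t)\le1$, the mean of $U(\theta_k)$ grows at most linearly. By (2) and convexity,
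$$
\mathrm E\big(|\theta_k|^2+|m_k|^2+\operatorname{tr}\Sigma_k\big)=O_d(n),\qquad k\le n.\tag{4}
$$
Gaussian moment bounds give, for each fixed $r$,
$$
(\mathrm E_0W^r)^{1/r}+(\mathrm E_0|v^+-v|^r)^{1/r}\le C\ell^2s.\tag{5}
$$
Here we used $|v^+-v|\le\sqrt\lambda\,\|L\|\,|L\zeta|$.

With $N$ a standard normal variable, define
$$
\chi=\mathrm E_Ne^{-|v||N|},\qquad \hat y=\chi y,\qquad
\tau=1\wedge\ell^2s,\qquad \vartheta=|v|\wedge|v|^2 .
$$
Note that $1-\chi\le1\wedge|v|$ and $\chi\le1\wedge|v|^{-1}$.

**Lemma 3.** *For a vector $b$ and a symmetric matrix $B$ with $\|B\|\le C$,*
$$
\mathrm E_0\big[\alpha(\pm\Delta)(b\cdot\zeta+\zeta^TB\zeta)\big]
=\mp\frac\lambda2\,b\cdot\hat y+\lambda\operatorname{tr}B
+O\big(\sqrt\lambda\,|b|\tau+\ell^2\tau+\ell^2(1\wedge|v|)\big).
$$
*The map $v\mapsto\sqrt\lambda\,\hat y$ is bounded by $1$ and is $2$-Lipschitz.*

*Proof.* We have
$$
|\alpha(\pm\Delta)-\alpha(\pm y\cdot\zeta)|\le1\wedge W,\qquad
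1-\alpha(\pm\Delta)\le1\wedge(|y\cdot\zeta|+W).
$$
Use the first bound for the linear term and the second for the quadratic term, together with (5) and the Cauchy–Schwarz inequality. For $Z\sim N(0,I)$, Gaussian integration by parts gives $\mathrm E[\alpha(\pm v\cdot Z)Z]=\mp\chi v/2$. This yields the main term. It also yields the Lipschitz bound, since $\alpha$ is $1$-Lipschitz. ∎

Next we prove bounds that do not depend on the initial state.

**Lemma 4.** *Under Restrictions 1 and 2, the following hold.*

*(a) $\langle s\rangle+\langle q^2\rangle+\ell^{-2}\langle\vartheta\rangle\le C$.*

*(b) $a\langle s\rangle\le\langle u\cdot\hat y\rangle/d+o(1)$.*

*(c) For each constant $C$, the following quantity has average $o(1)$:*
$$
\mathcal E=\ell^{-1}(1+q)^{1/2}\tau+(1\wedge|v|)+\ell(1+q)^{3/2}e^{C\lambda|u|^2}+d^{-1/2}.
$$

*(d) Let $Q=u^TBu$, where $B=\Pi_{(0,i]}$, or $B=M(M+wI)^{-1}$ with $w>0$. There is $\varepsilon\ge0$, independent of $i$ and $w$, with $\langle\varepsilon\rangle=o(1)$ and*
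$$
\left|\frac{\mathrm E_0(Q'-Q)}{\ell^2}-\frac{\operatorname{tr}B-u^TB\hat y}{d}+p(Q/d)\right|
+\frac{\mathrm E_0(Q'-Q)^2}{d\ell^2}\le\varepsilon .
$$

*Proof.* Put $\mathcal N=1+\langle s\rangle+\langle q^2\rangle$. We first prove (b)–(d) with $o(1)\mathcal N$ in place of $o(1)$.

*The gradient.* The function $t\alpha(t)$ is $1$-Lipschitz. By symmetry of $\zeta$,
$$
\mathrm E_0[U(\theta')-U(\theta)]
\le-\tfrac12\mathrm E_0\big[|y\cdot\zeta|(1-e^{-|y\cdot\zeta|})\big]+\mathrm E_0W
\le-c\vartheta+\tfrac12\ell^2s.\tag{6}
$$
Averaging gives $\langle\vartheta\rangle\le C\ell^2\langle s\rangle$.

*Large residuals.* Put $q_{\max}=\ell^{-3/4}$, and define
$$
R=1+|v|+\ell^2s,\qquad V=R\exp\{\ell^{-5/8}(|u|^2-dq_{\max})\}.
$$
Since $\Sigma'\le(1+g|u^+|^2)\Sigma$ and $g|u|^2\le1$, (5) gives $(\mathrm E_0R'^2)^{1/2}\le CR$. By (3),
$$
|u'|^2-|u|^2\le-\tfrac14g|u|^4+2g+4|u\cdot\zeta|+2|\zeta|^2 .
$$
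With $z=q/q_{\max}$, the Cauchy–Schwarz inequality therefore gives
$$
\mathrm E_0V'\le CV\exp(Cz-c\ell^{-1/8}z^2).
$$
The right side is at most $V/2$ if $z\ge1/2$, and at most $CRe^{-d/\ell}$ otherwise. Hence $\langle V\rangle\le Ce^{-d/\ell}\mathcal N$.

On $\{q>q_{\max}\}$ we have $Re^{C\lambda|u|^2}\le C'V$. This event thus contributes $o(1)\mathcal N$ to the average of any quantity bounded by $(d/\ell)^CRe^{C\lambda|u|^2}$. This applies to all the error terms below, so we estimate them only for $q\le q_{\max}$.

*Part (c).* For $q\le q_{\max}$,
$$
\mathcal E\le C\big(\ell^{5/8}s+\vartheta/\ell+\ell(1+q^2)+d^{-1/2}\big).
$$

*Part (d).* In both cases the filter update satisfies
$$
Q'=Q^+\big[1-2K-gQ^++O\big(g+(K+gQ^+)^2\big)\big].\tag{7}
$$
In the first case this follows from (3). In the second case $Q=(\theta-m)^T(\Sigma+wI)^{-1}(\theta-m)$. Thus $Q'=(1-K)^2\tilde Q/(1+g\tilde Q)$, where
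$$
\tilde Q=e^T(\rho\Sigma+wI)^{-1}e\in[Q^+,Q^+/\rho].
$$
The conditional $L^r$ norms of $Q^+-Q$ are $O(\ell\sqrt{1+q})$. For $q\le q_{\max}$, (7) therefore gives
$$
\mathrm E_0(Q'-Q^+)=-\ell^2p(Q/d)+o(1)\ell^2(1+q^2),\qquad
\mathrm E_0(Q'-Q)^2\le C\ell^2(1+q^2).
$$
Lemma 3 with $b=2Bu$ evaluates $\mathrm E_0(Q^+-Q)$ up to $O(\ell^2\mathcal E)$.

*Part (b).* The trace of (2) gives $\langle\operatorname{tr}\Sigma\rangle\le\langle|e|^2\rangle$. Since $\theta'-m'=(1-K)e$, strong convexity gives
$$
U(m')-U(m)\le Ke\cdot\nabla U(m')\le K\big[e\cdot\nabla U(\theta')-a(1-K)|e|^2\big].
$$
Moreover,
$$
e\cdot\nabla U(\theta')\le u\cdot y+U(\theta')-U(\theta)+|e|\,|L\zeta|,
$$
and $\mathrm E_0|e||L\zeta|\le\sqrt\lambda\,(\mathrm E_0|e|^2+\operatorname{tr}\Sigma)$. Averaging and using (6), we obtain
$$
(a-o(1))\langle s\rangle\le\langle u\cdot y\rangle/d.
$$
Finally, $|u\cdot(y-\hat y)|/d\le\sqrt q\,\vartheta/\ell$, which has average $o(1)\mathcal N$.

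*Conclusion.* For fixed $d$, the function $|u|^2$ is bounded. Applying (d) to it gives
$$
\langle u\cdot\hat y\rangle/d+\langle p(q)\rangle=1+o(1)\mathcal N.\tag{8}
$$
Together with (b), this yields $a\langle s\rangle+\beta\langle q^2\rangle\le1+o(1)\mathcal N$. Thus $\mathcal N\le C$, and all four claims follow. ∎

We will use three consequences of (a):

- The variable $|y|/\sqrt d$ is tight.
- We have $\chi\to1$ in probability.
- The variable $|u||\hat y|/d$ is uniformly integrable. Indeed, $|\hat y|^2/d\le\vartheta/\ell^2$, so it is bounded in $L^{4/3}$.

### 4.2. Surviving and Collapsed Directions

Rotate the target and the whole trajectory by one independent, uniformly distributed orthogonal matrix. This does not change the eigenvalues, and the preceding lemmas still apply. From now on, Cholesky factors refer to the rotated coordinates.

Let $T$ be another independent variable, with $\log T$ uniform on $[\frac14\log n,\frac12\log n]$. Averages include both randomizations. Define
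$$
j=\#\{i:\sigma_i>e^{-T}\},\qquad \xi=j/d,\qquad \Pi=\Pi_{(0,j]}.
$$
We call the first $j$ coordinates surviving. The random threshold makes $j$ almost constant in time.

**Lemma 5.** *(a) Uniformly in $i$,*
$$
\Lambda_n(i/d)=\langle q_i\rangle-i/d+o(1),\qquad \langle q_i\rangle\le i/d+o(1).
$$

*(b) For fixed $d$, as $n\to\infty$, we have $\langle T\,\mathbf 1_{j'\ne j}\rangle\to0$, and*
$$
\|L(I-\Pi)\|\,(1+|\nabla U(\theta)|)\to0\quad\text{in probability}.
$$

*(c) Uniformly over deterministic arrays with $|c_i(j)|\le1$,*
$$
\Big\langle\frac1d\sum_{i\le j}c_i(j)(u_i^2-1)\Big\rangle=o(1).
$$

*Proof.* Let $\omega_i$ be the $i$th leading minor of the matrix of ordered eigenvectors of $\Sigma$. Given the unrotated trajectory, this matrix is uniformly distributed. The variable $\omega_i^2$ is a product of beta variables, so its logarithm is integrable. The Cauchy–Binet formula gives
$$
\omega_i^2\sigma_1\cdots\sigma_i\le D_i\le\sigma_1\cdots\sigma_i .\tag{9}
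$$
Put $l_i=\log(D_i/D_{i-1})$, with $D_0=1$. By (9), its expectation $\bar l_i$ over the rotation equals $\log\sigma_i+O_d(1)$. By (3),
$$
\sum_i\big|l_i'-l_i-g((u_i^+)^2-1)\big|\le Cg^2(d+|u^+|^4).
$$
Also, $\sum_i|(u_i^+)^2-u_i^2|\le2|u||\zeta|+|\zeta|^2$. Lemma 4(a) now gives
$$
\Big\langle\sum_i\big|l_i'-l_i-g(u_i^2-1)\big|\Big\rangle=gd\,o(1).\tag{10}
$$
Summation over time proves the identity in (a). The inequality follows from (4).

For (b), note that $\Sigma'\ge\rho\Sigma$. With (3), this implies
$$
\sum_i|\log\sigma_i'-\log\sigma_i|\le Cg(d+|u^+|^2).\tag{11}
$$
The index $j$ changes only if $-T$ lies between some $\log\sigma_i$ and $\log\sigma_i'$. The density of $T$ at $t$ is at most $4/(t\log n)$. Hence $\langle T\mathbf 1_{j'\ne j}\rangle=O_d(1/\log n)$.

For $j<d$, the squared Frobenius norm of $L(I-\Pi)$ is the trace of the Schur complement of the leading $j\times j$ block of $\Sigma$. Each diagonal entry of this complement is a principal minor of order $j+1$ divided by $D_j$. By interlacing and (9), it is at most $\sigma_{j+1}/\omega_j^2$, where $\omega_0=1$. Since $\sigma_{j+1}\le\exp(-n^{1/4})$, (4) completes the proof of (b).

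For (c), set $c_i(j)=0$ when $i>j$. By (10), it suffices to show that $\langle c_i(j)(\bar l_i'-\bar l_i)\rangle\to0$ for fixed $d$. Write
$$
c_i(j)(\bar l_i'-\bar l_i)=\big[c_i(j')\bar l_i'-c_i(j)\bar l_i\big]-\big[c_i(j')-c_i(j)\big]\bar l_i'.
$$
The first bracket telescopes, and its sum over time has expectation $O_d(\sqrt n)$. The second term vanishes unless $j'\ne j$ and $i\le\max(j,j')$. In that case,
$$
|\bar l_i'|\le T+O_d(1)+(\log\sigma_1'-T)^+.
$$
Its average tends to zero by (b) and (4). ∎

By (b), the coordinates of $y$ beyond $j$ tend to zero in probability for fixed $d$. Since $u$ and $\hat y$ are bounded for fixed $d$, these coordinates of $\hat y$ may be dropped from all the averages below.

**Lemma 6.** *Let $J=(i,i']$ be an interval of coordinates, and put $t=|J|/d$ and $Y=q_{i'}-q_i$. Let $f\in C^2[0,\infty)$ satisfy $|f'|,|f''|\le C$. Both $J$ and $f$ may depend on $j$. Then, uniformly over these choices,*
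$$
\Big\langle f'(Y)\Big[t-\frac{u^T\Pi_J\hat y}{d}-Y\big(\kappa+\beta(q_i+q_{i'})\big)\Big]\Big\rangle=o(1).
$$

*Proof.* For fixed $d$, the function $d\,(f(Y)-f(0))$ is bounded, so its average increment vanishes. By Lemma 5(b), we may hold $j$ fixed when computing the increment. Apply Taylor's formula, and then Lemma 4(d) to $Q_i$ and $Q_{i'}$. ∎

### 4.3. The Entropy Balance

In this subsection the target is Gaussian. To use entropy, we first show that the state acquires a density.

**Lemma 7.** *It suffices to prove Theorem 1 when $(\theta_0,m_0,\Sigma_0)$ has a bounded Lebesgue density with compact support in $\mathbb R^{2d}\times\{\Sigma>0\}$, and $|u_0|^2\le1/g$.*

*Proof.* Fix a large $d$. By Lemma 4(a) and Fatou's lemma, $\liminf_ks_k<\infty$ almost surely.

Suppose that $s\le A$. A proposal with $|\zeta|\le1$ and $y\cdot\zeta\le0$ is accepted with probability at least $e^{-dA/2}$, and leads to $s'\le5A$. The probability of $d+2$ consecutive acceptances is therefore bounded below on $\{s\le A\}$. By the conditional Borel–Cantelli lemma, such a run occurs almost surely.

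Restricted to a run at given times, the innovations $e_1,\dots,e_r$, where $r=d+2$, have a joint density given the past. If the run starts with filter state $(m,\Sigma)$, it ends at
$$
\tilde m=m+K\sum_{i\le r}e_i,\qquad
\tilde\theta=\tilde m+(1-K)e_r,\qquad
\tilde\Sigma=\rho^r\Sigma+g\sum_{i\le r}\rho^{r-i}e_ie_i^T.
$$
This polynomial map has a surjective derivative when $e_1,\dots,e_d$ form a basis and $e_{d+1}=e_{d+2}=0$. Its derivative is thus surjective almost everywhere, so the final state has a density. Later iterations preserve absolute continuity.

Consequently, at some deterministic time, all but mass $1/d$ of the law has a bounded, compactly supported density. The remaining mass contributes $o(1)$ to (i) and (iii), which concern bounded quantities. It also contributes $o(1)$ to (ii), by (4) and $\Sigma_n\ge\rho^n\Sigma_0$. ∎

Assume such an initial law. Call a function $F(u)$ *admissible* if
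$$
|\nabla F|\le C(|u|+\sqrt d),\qquad \|\nabla^2F\|\le C,
$$
and $\nabla^2F$ is $C$-Lipschitz in operator norm. It may depend measurably on $m$, $\Sigma$, $T$ and the rotation. Put
$$
\mathcal J_F=-\frac1d\big(2\operatorname{tr}\nabla^2F+|\nabla F|^2\big).
$$
This is the expression in the variational formula for Fisher information.

**Lemma 8.** *For admissible $F$,*
$$
\langle\mathcal J_F\rangle\le\langle s\rangle+\kappa+\frac{2\beta}d\sum_{i=1}^d\langle q_i\rangle+o(1).\tag{12}
$$

*Proof.* Let $H$ be the differential entropy of $(\theta,m,\Sigma)$ given $T$ and the rotation. The filter update is injective, with constant Jacobian $(1-K)^d\rho^{d(d+1)/2}$. A Metropolis step at most doubles the supremum of a density. Together with (4), this shows that all the entropies are finite. It also gives
$$
H'-H^+=-\tfrac12\ell^2(\kappa+\beta+o(1)).\tag{13}
$$

*Entropy produced by the Metropolis step.* Put $\delta=F(u+\zeta)-F(u)$. The Metropolis kernel maps the measure with density $e^F$ to the measure with density $e^F(1+\mathcal A)$, where
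$$
\mathcal A(u)=\mathrm E_0\big[\alpha(-\Delta)e^\delta-\alpha(\Delta)\big].
$$
Let $r$ and $r^+$ be the densities of the state before and after the step. Then
$$
\mathrm E\,\frac{r^+(\theta^+,m,\Sigma)\,e^{F(u)}}{r(\theta,m,\Sigma)\,e^{F(u^+)}(1+\mathcal A(u^+))}\le1.
$$
Jensen's inequality and $\log(1+\mathcal A)\le\mathcal A$ give
$$
H^+-H\ge-\mathrm E[\alpha(\Delta)\delta]-\mathrm E\,\mathcal A(u^+).\tag{14}
$$
Since $\delta=\nabla F\cdot\zeta+\frac12\zeta^T\nabla^2F\zeta+O(|\zeta|^3)$, Lemma 3 yields
$$
\mathrm E_0[\alpha(\pm\Delta)\delta]=\tfrac\lambda2\big(\mp\nabla F\cdot\hat y+\operatorname{tr}\nabla^2F\big)+O(\ell^2\mathcal E).\tag{15}
$$
The function $\alpha(-t)-\alpha(t)$ is odd and $1$-Lipschitz. Hence
$$
\mathrm E_0[\alpha(-\Delta)-\alpha(\Delta)]\le\mathrm E_0W\le\tfrac12\ell^2s.
$$
Also, $0\le e^\delta-1-\delta\le\delta^2/2+|\delta|^3e^{|\delta|}$. Combining these bounds, we get
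$$
\mathcal A(u)\le\tfrac12\ell^2s+\tfrac\lambda2\big(\nabla F\cdot\hat y+\operatorname{tr}\nabla^2F+|\nabla F|^2\big)+C\ell^2\mathcal E.\tag{16}
$$

Inequality (16) holds at every $u$, and we apply it at $u^+$. Between $u$ and $u^+$:

- $\nabla F$ changes by at most $C|\zeta|$;
- $\operatorname{tr}\nabla^2F$ changes by at most $Cd|\zeta|$;
- the bounded vector $\sqrt\lambda\,\hat y$ changes by $O(\tau)$ in conditional $L^2$, by (5) and Lemma 3.

After enlarging the constant in $\mathcal E$, the right side of (16) at $u$ therefore also bounds $\mathrm E_0\mathcal A(u^+)$. The terms containing $\hat y$ cancel in (14). By Lemma 4(c),
$$
\frac1n\sum_{k<n}(H_k^+-H_k)\ge\tfrac12\ell^2\big(\langle\mathcal J_F-s\rangle-o(1)\big).\tag{17}
$$

*Entropy at time $n$.* In terms of eigenvalues and eigenvectors, Lebesgue measure on positive matrices has the Jacobian factor
$$
\prod_{i<l}(\sigma_i-\sigma_l)\le\prod_i\sigma_i^{d-i}.
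$$
Thus
$$
(1+|\theta|^2+|m|^2)^{-d-1}\prod_i\sigma_i^{-(d-i)}(1+\sigma_i)^{-2}
$$
is integrable. Relative entropy with respect to its normalization is nonnegative, so (4) gives
$$
H_n\le\mathrm E\sum_i(d-i)\log\sigma_i(n)+O_d(\log n).
$$
By Lemma 5(a),
$$
\frac{H_n}n\le\beta\ell^2\Big(\frac1d\sum_i\langle q_i\rangle-\frac12+o(1)\Big).
$$
Combining this with (13) and (17) proves (12). ∎

We now show that (12) leaves no slack. This determines the behaviour of the surviving coordinates.

**Lemma 9.** *We have*
$$
\langle(q_j-\xi)^2\rangle=o(1),\qquad
\langle u\cdot\hat y\rangle/d=\langle S(\xi)\rangle+o(1).\tag{18}
$$
*Let $B=\Pi B\Pi$ and $b=\Pi b$ depend measurably on $m$, $\Sigma$, $T$ and the rotation, with $\|B\|\le C$ and $|b|\le C\sqrt d$. Then*
$$
d^{-2}\big\langle(u^TBu-\operatorname{tr}B)^2+(b\cdot u)^2\big\rangle=o(1).\tag{19}
$$

*Proof.* Fix an integer $N$ and $\epsilon>0$. Split $(j,d]$ into $N$ intervals $J=(i,i']$, possibly empty, of length at most $\lceil d/N\rceil$. Define $t_J$ and $Y_J$ as in Lemma 6, and put $c_J=\kappa+\beta(q_i+q_{i'})$.

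Let $G$ be an admissible function of $\Pi u$. Then
$$
F=-\tfrac12|\Pi u|^2+G-\tfrac12\sum_J|J|\log(Y_J+\epsilon)
$$
is admissible. Differentiation gives
$$
\mathcal J_F\ge2\xi-q_j+\mathcal S_G+\sum_J\frac{t_J^2}{Y_J+\epsilon}-\frac{C}{\epsilon d},\tag{20}
$$
where
$$
\mathcal S_G=\frac1d\big(2u\cdot\nabla G-2\operatorname{tr}\nabla^2G-|\nabla G|^2\big).
$$

*The collapsed coordinates.* Lemma 6 with $f(Y)=t_J\log(Y+\epsilon)$ gives
$$
\Big\langle\frac{t_J^2}{Y_J+\epsilon}\Big\rangle
=\Big\langle\frac{t_JY_Jc_J}{Y_J+\epsilon}\Big\rangle+o(1)\le C+o(1).
$$
By the Cauchy–Schwarz inequality and Lemma 4(a),
$$
\Big\langle\frac{\epsilon t_Jc_J}{Y_J+\epsilon}\Big\rangle
\le\sqrt\epsilon\,\Big\langle\frac{t_J^2}{Y_J+\epsilon}\Big\rangle^{1/2}\langle c_J^2\rangle^{1/2}
\le C\sqrt\epsilon+o(1).
$$
The sum in (20) thus has average at least $\langle\sum_Jt_Jc_J\rangle-CN\sqrt\epsilon-o(1)$. Since $q_i$ increases with $i$,
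$$
\sum_Jt_Jc_J=\kappa(1-\xi)+\frac{2\beta}d\sum_{i>j}q_i+O(q/N).
$$
These terms cancel the contribution of the collapsed coordinates to the right side of (12).

*The surviving coordinates.* Lemma 5(c) gives
$$
\langle q_j-\xi\rangle=o(1),\qquad
\langle\xi(q_j-\xi)\rangle=o(1),\qquad
\Big\langle\frac2d\sum_{i\le j}q_i-\xi^2\Big\rangle=o(1).
$$
Insert (20) into (12). Let $\epsilon\to0$ and then $N\to\infty$, after the limits in $n$ and $d$. We obtain
$$
\langle S(\xi)\rangle+\langle\mathcal S_G\rangle\le\langle s\rangle+o(1).\tag{21}
$$
For the opposite bound, use Lemma 4(b) with $a=1$, and Lemma 6 with $J=(0,j]$ and $f(Y)=Y$. They give
$$
\langle s\rangle-o(1)\le\frac{\langle u\cdot\hat y\rangle}d
=\langle\xi-p(q_j)\rangle+o(1)
=\langle S(\xi)\rangle-\beta\langle(q_j-\xi)^2\rangle+o(1).\tag{22}
$$
Together, (21) and (22) yield
$$
\langle\mathcal S_G\rangle+\beta\langle(q_j-\xi)^2\rangle\le o(1).\tag{23}
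$$
Taking $G=0$ proves (18).

*Gaussian behaviour.* Suppose that $|\nabla G|^2\le Cd$. Apply (23) to $hG$ and let $h\downarrow0$. Then
$$
\langle u\cdot\nabla G-\operatorname{tr}\nabla^2G\rangle/d\le o(1).\tag{24}
$$
We may assume that $B$ is symmetric. Let $Z$ be either $(u^TBu-\operatorname{tr}B)/d$ or $b\cdot u/d$. Take $G=\frac d2\eta(q_j)Z^2$, where $\eta$ is smooth, equals one on $[0,2]$ and vanishes on $[3,\infty)$.

On $\{q_j<2\}$, the expression averaged in (24) equals $2Z^2+O(1/d)$ in the first case and $Z^2+O(1/d)$ in the second. It is bounded on the complement, whose probability is $o(1)$ by (18). Thus $Z\to0$ in probability. Finally, $|Z|\le C(1+q_j)$, and $q_j^2$ is uniformly integrable by (18). This proves (19). ∎

### 4.4. Proofs of the Theorems

*Proof of Theorem 2.* Fix $x$, and put $i=\lfloor xd\rfloor$ and $\bar q=\langle q_i\mid j\rangle$. Lemmas 5(c) and 6 allow arbitrary bounded weights that depend on $j$. Choosing signs as weights shows that they hold conditionally on $j$, with errors that tend to zero in mean. We write $o_P(1)$ for errors that tend to zero in probability.

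On $\{j\ge i\}$, Lemma 5(c) gives $\bar q=x+o_P(1)$. On $\{j<i\}$, apply Lemma 6 with $J=(j,i]$ and $f(Y)=\log(Y+\epsilon)$. Jensen's inequality gives
$$
\frac{x-\xi}{\langle Y\mid j\rangle+\epsilon}\le\kappa+\beta(\xi+\bar q)+o_P(1),
\qquad \langle Y\mid j\rangle=\bar q-\xi+o_P(1).
$$
The variable $\bar q$ is tight. Multiplying out and letting $\epsilon\to0$, we obtain
$$
p(\bar q)\ge x-S(\xi)-o_P(1)\qquad\text{on }\{j<i\}.\tag{25}
$$
By definition, $p(\Phi(x))=x-\max_{[0,x]}S$ and $\Phi(x)\le x$. Hence $\bar q\ge\Phi(x)-o_P(1)$ on both events. Averaging and using Lemma 5(a) proves the lower bound.

For the upper bound, (8) and Lemma 4(b) give $p(\langle q\rangle)\le\langle p(q)\rangle\le1+o(1)$. Apply Lemma 5(a) again. ∎

*Proof of Theorem 1.* We use the initial law of Lemma 7. We first show that
$$
\xi\to x_*\quad\text{in probability}.\tag{26}
$$

*Lower bound for $\xi$.* If $x_*>0$, take $x=x_*$ in the preceding proof. Then $\bar q\ge x_*-o_P(1)$. The function $S$ is strictly increasing on $[0,x_*]$, so (25) improves this bound by a positive constant on $\{\xi\le x_*-\epsilon\}$. But $\langle\bar q\rangle\le x_*+o(1)$ by Lemma 5(a). The event therefore has probability $o(1)$.

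*Upper bound for $\xi$.* Suppose that $x_*<x<1$. Put $i=\lfloor xd\rfloor$, $J=(i,\max(i,j)]$ and $t=|J|/d$. Lemma 6 with $f(Y)=Y$, together with (19), gives
$$
\frac{\langle u^T\Pi_J\hat y\rangle}d
=\big\langle t\,(1-\kappa-\beta(x+\xi))\big\rangle+o(1)
\le(1-\kappa-2\beta x)\langle t\rangle+o(1).\tag{27}
$$
The coefficient of $\langle t\rangle$ is negative. It therefore suffices to show that the left side is at least $-o(1)$.

For a Gaussian target, $y=Mu+L^Tm$. Fix $A>0$, and let $E_A$ be the spectral projection of $M$ on $(A,\infty)$. Its rank is at most $ds/A$. Decompose
$$
u^T\Pi_Jy=u^T\Pi_JE_Ay+u^T\Pi_J(I-E_A)Mu+u^T\Pi_J(I-E_A)L^Tm.
$$
After division by $d$, the three terms behave as follows.

- By (19), the first has modulus at most $(\sqrt{s/A}+o_P(1))\,|y|/\sqrt d$.
- In the second, Lemma 5(b) lets us replace the last $u$ by $\Pi u$. By (19), it then equals $\operatorname{tr}(\Pi_J(I-E_A)M)/d+o_P(1)$. This trace is nonnegative.
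- In the third, the vector $b=\Pi_J(I-E_A)L^Tm$ does not depend on $\theta$, and $|b|\le|y|+A|u|$. Thus $|b|/\sqrt d$ is tight. After truncating $b$, (19) shows that this term is $o_P(1)$.

Letting $A\to\infty$, we see that the negative part of $u^T\Pi_J\hat y/d$ tends to zero in probability. It is uniformly integrable, so (27) gives $\langle t\rangle=o(1)$. This proves (26).

*Part (ii).* The lower bound is Theorem 2. For $x\le x_*$, the upper bound is in Lemma 5(a).

For $x>x_*$, put $i=\lfloor xd\rfloor$. By (26), we have $j\le i$ with probability tending to one. Lemma 6 with $J=(0,i]$ and $f(Y)=Y$, together with (18), gives
$$
\langle p(q_i)\rangle=x-s_*+o(1).
$$
By convexity, $\langle q_i\rangle\le\Phi(x)+o(1)$. Lemma 5(a) completes the argument.

*Part (i).* Fix $w>0$, and put
$$
B=M(M+wI)^{-1},\qquad q_B=\frac{u^TBu}d,\qquad
\psi=\frac{\operatorname{tr}B}d=\frac1d\sum_i\frac{\sigma_i}{\sigma_i+w}.
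$$
Let $h$ be Lipschitz on $[0,1]$. For fixed $d$, the function $d\,h(\psi)(q_j-q_B)$ is bounded, so its average increment vanishes.

By (11), $|\psi'-\psi|\le Cg(1+q^+)$. The changes of $h(\psi)$ thus contribute $O(\ell^2/d)$ on average. The changes of $j$ are negligible by Lemma 5(b). Lemma 4(d) gives
$$
\Big\langle h(\psi)\Big[\xi-\psi-\frac{u^T(\Pi-B)\hat y}d-p(q_j)+p(q_B)\Big]\Big\rangle=o(1).\tag{28}
$$

Since $\|(I-\Pi)B\|\le w^{-1/2}\|L(I-\Pi)\|$, we may replace $B$ by $\Pi B$ or $\Pi B\Pi$. In particular, $q_B-\psi\to0$ in mean square by (19). Moreover,
$$
u^T\Pi(I-B)y=w\,u^T\Pi Bu+u^T\Pi(I-B)L^Tm,
$$
and $|(I-B)L^Tm|\le|y|+w|u|$. As above, the last term is $d\,o_P(1)$. Using $\chi\to1$ and uniform integrability, we conclude that
$$
u^T(\Pi-B)\hat y/d-w\psi\to0\quad\text{in mean}.
$$
By (18) and (26), the bracket in (28) therefore differs in mean by $o(1)$ from $h_w(\psi)$, where
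$$
h_w(z)=\beta z^2-(1-\kappa+w)z+s_* .
$$
Choosing $h=h_w$ shows that $h_w(\psi)\to0$ in probability.

We also have $0\le\psi\le\xi+e^{-T}/w$. If $\kappa\ge1$, this gives $\psi\to0$. If $\kappa<1$, then $h_w$ is strictly decreasing on $[0,x_*]$, and so
$$
\psi\to\frac{1-\kappa+w-\sqrt{(1-\kappa+w)^2-4\beta s_*}}{2\beta}
$$
in probability.

In both cases the limit is $\int\sigma(\sigma+w)^{-1}\mu_*(\mathrm d\sigma)$. For $\kappa<1$, this is the usual Stieltjes transform of the semicircular measure $\sigma\mu_*(\mathrm d\sigma)$. It tends to $x_*$ as $w\downarrow0$, which confirms that $\mu_*$ has total mass one. Convergence of the transforms for every $w>0$ implies weak convergence in probability. This proves (i).

*Part (iii).* Here $x_*=1$. By Lemma 5(a), (18) and (26), we have $\langle q-q_j\rangle=o(1)$ and $\langle1-\xi\rangle=o(1)$. We may therefore replace $B$ by $\Pi B\Pi$ and $b$ by $\Pi b$, and apply (19). The rotation and the choice of square root of $\Sigma$ are absorbed into $B$ and $b$. ∎

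**Remark 10.** The sequence $i\mapsto\Lambda_n(i/d)$ is concave, so its difference quotients converge as well. Under the assumptions of Theorem 1, for $x_*<x<1$,
$$
\frac{\mathrm E\log\sigma_{\lfloor xd\rfloor}(n)}{n(1-\rho)}
=\frac1{\sqrt{\kappa^2+4\beta(x-s_*)}}-1+o(1).
$$
This limit is negative. For $0<x<x_*$, the corresponding limit is zero.

## 5. Examples

The values below are evaluations of Theorem 1, not simulations. They concern Gaussian targets under Restriction 1.

| $\kappa$ | $\beta$ | Surviving fraction $x_*$ | Mean of $\mu_*$ | Support of the density | Volume exponent $\Phi(1)-1$ |
|---|---|---|---|---|---|
| 0 | 1/10 | 1 | 0.9 | [0.4, 1.6] | 0 |
| 0 | 1/2 | 1 | 0.5 | [0, 2] | 0 |
| 0 | 1 | 1/2 | 0.25 | [0, 2] | −0.134 |
| 1/2 | 1/8 | 1 | 0.375 | [0.067, 0.933] | 0 |
| 1/2 | 1/2 | 1/2 | 0.125 | [0, 1] | −0.086 |
| 1 | 1/2 | 0 | 0 | none | −0.268 |

### 5.1. Adaptive Metropolis with a Constant Step

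For $K=1-\rho$ we have $\kappa=0$. The critical memory $1/(1-\rho)$ is then asymptotically $2d/\lambda$. Above it, the limiting spectrum has mean $1-\beta$ and endpoints $(\sqrt{1-\beta}\pm\sqrt\beta)^2$.

Even five times the critical memory leaves a ratio of four between the endpoints. With half of the critical memory, half of the directions are lost.

### 5.2. A Filter That Tracks the Chain

When $K$ is comparable to $\lambda$, the filter attributes part of the motion of the chain to its moving mean. The critical memory increases to $2d/(\lambda-2K)$. Above it, the limiting spectrum has mean $1-\kappa-\beta$. If $\kappa\ge1$, the limiting spectrum is concentrated at zero for every $\beta>0$.

## 6. Conclusion and Discussion

We have determined what a scalar-gain Kalman filter with forgetting learns when it drives a small-step Metropolis algorithm on a high-dimensional Gaussian target. To leading order, the covariance keeps full rank exactly when
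$$
\lambda\ge2K+2d(1-\rho).
$$
The same condition makes the normalized volume exponent vanish for all the log-concave targets of Restriction 2.

Theorem 1(iii) is a warning about diagnostics. Throughout the full-rank phase, linear and quadratic statistics of the standardized residual take the values that the filter predicts, to leading order. This remains true when the learned covariance is far from the target covariance.

The results have three main limitations:

- They concern the bulk of the spectrum, so $o(d)$ exceptional eigenvalues are not controlled. They also give no burn-in time.
- They require $\lambda d\to0$. The customary choice $\lambda=2.38^2/d$, and adaptation of $\lambda$, are not covered.
- They require a scalar gain. The fixed process noise matrix in the experiments of [4] gives a matrix gain.

For non-Gaussian targets, Theorem 2 leaves open whether volume is lost when $\kappa+\beta\le1<\kappa+2\beta$.
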